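# Imitation without Exploration Can Be Exponentially Slow in Multi-Commodity Wardrop Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rerouting policy of Fischer, Räcke, and Vöcking has two components. *Replication* lets agents copy better paths from one another, and *exploration* lets them discover unused paths. We ask whether exploration can be dropped when the initial flow is spread uniformly over all paths, so that nothing is left to discover.

With one commodity it can. If the latency functions have relative slope $d$, replication reaches a $(1+\epsilon)$-approximation of the optimal potential $\Phi^*>0$ in $O(d^2\epsilon^{-1}\log(|\mathcal P|\,\Phi_{\rm init}/\Phi^*))$ rounds, where $\mathcal P$ is the set of paths. With two commodities it cannot. For polynomial latencies of degree $d$, replication may stay a factor $2^{\Omega(d)}$ above the optimum for $2^{\Omega(d)}$ rounds, although the potential is convex.

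Changing the migration rule does not remove this obstacle. A single game with $O(d)$ commodities gives the same lower bound for every memoryless policy that samples one agent and moves to a better path with a probability depending only, and monotonically, on the two latencies. If this probability depends only on their ratio, then for small $\epsilon$ there are games that require $(1/\epsilon)^{\Omega(d)}$ rounds even though the initial potential is at most twice the optimum.

**Keywords:** Wardrop equilibria, imitation dynamics, lower bounds

## 1. INTRODUCTION

Fischer, Räcke, and Vöcking [7] showed that selfish agents can approach a Wardrop equilibrium of a symmetric game in polynomially many rounds. Their agents mostly sample paths in proportion to current usage and migrate with a probability proportional to the relative gain in latency. With a small probability $\beta$, an agent samples a path uniformly instead.

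The uniform step is the more demanding one. It needs access to the whole strategy space, and $\beta$ must be tuned to the derivatives of the latency functions. Proportional sampling needs only an encounter with another agent and a bound on the relative slope. The reason given in [7] for including the uniform step is that imitation cannot find a path that nobody uses. This suggests that it could be replaced by a well-spread initial flow.

In this paper we show that this improvement is possible for one commodity and fails for two. The difficulty is that a path which stays expensive for $t$ rounds becomes exponentially rare in $t$. When it turns cheap, it needs time proportional to $t$ to recover, and meanwhile another path may keep losing flow. With one commodity, convexity of the potential prevents these delays from compounding. With several commodities, working at different latency scales, they can multiply.

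It was shown in [7] that static sampling alone can be exponentially slow. Our results give the counterpart for adaptive sampling alone.

### 1.1 The Model

#### 1.1.1 Games and potential

We use the model of [7]. There is a set $E$ of resources with nonnegative, nondecreasing, differentiable latency functions $\ell_e$. Commodity $i$ distributes a demand $r_i>0$ over a family $\mathcal P_i\subseteq 2^E$ of *paths*, which may be arbitrary sets of resources. We write $\mathcal P$ for the set of all paths. A game with one commodity is *symmetric*.

A flow $f$ induces loads $f_e=\sum_{P\ni e}f_P$ and path latencies $\ell_P=\sum_{e\in P}\ell_e(f_e)$. The *share* of $P\in\mathcal P_i$ is $p_P=f_P/r_i$, and the *uniform flow* has $p_P=1/|\mathcal P_i|$. In a Wardrop equilibrium, each commodity uses only its cheapest paths. The equilibria are the minimizers of the convex potential [3]
$$\Phi(f)=\sum_{e\in E}\int_0^{f_e}\ell_e(x)\,dx .$$
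We write $\Phi^*$ for its minimum, $\Phi_{\rm init}$ for its initial value, and $p_{\min}$ for the smallest initial share.

Our constructions do not normalize the total demand $r$. Dividing the demands by $r$ and replacing each $\ell_e(x)$ by $\ell_e(rx)$ preserves shares, latencies, and ratios of potentials.

#### 1.1.2 Relative slope

A function has *relative slope* $d\ge1$ if $x\ell'(x)\le d\,\ell(x)$ for all $x$. Polynomials of degree at most $d$ with nonnegative coefficients have this property, and all polynomials below are of this kind. Let $\bar\ell=\sum_e f_e\ell_e(f_e)$.

**Fact 1.** *If $\ell$ has relative slope $d$, then for $0\le u\le v$ with $v>0$,*
$$\ell(u)\ge (u/v)^d\,\ell(v)\qquad\text{and}\qquad \ell(v)-\ell(u)\le d\,\ell(v)\,\frac{v-u}{v}.$$
*If all latency functions have relative slope $d$, then $\Phi\le\bar\ell\le(d+1)\Phi$.*

**Proof.** The function $\ell(x)/x^d$ is nonincreasing, which gives the first inequality. Bernoulli's inequality gives the second. The last statement, which is also [7, Fact 2], follows by integrating $(u/v)^d\ell(v)\le\ell(u)\le\ell(v)$ over $u$. □

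### 1.2 Summary of Results

The results concern *imitation policies*, defined in Section 2. An agent samples one agent of its own commodity and adopts a better path with a probability that depends only, and monotonically, on the two latencies. A policy is *scale-free* if only their ratio matters. *Replication* is the scale-free policy obtained from [7] by setting both $\beta$ and the latency shift $\alpha$ to zero.

**One commodity.** If $\Phi^*>0$ and $p_{\min}>0$, replication reaches a $(1+\epsilon)$-approximation within
$$O\!\left(\frac{d^2}{\epsilon}\,\log\frac{\Phi_{\rm init}}{p_{\min}\,\Phi^*}\right)$$
rounds (Theorem 5). Theorem 11 of [7] allows any initial flow, but it needs exploration and depends on the derivatives of the latency functions through $\beta$.

**Two commodities.** With polynomials of degree $d$, replication can need $2^{\Omega(d)}$ rounds to come within a factor $2^{\Omega(d)}$ of $\Phi^*$ (Theorem 6). The logarithm in the bound above is only $O(d\log d)$ in this example. With $O(d)$ commodities, the same lower bound holds when every path is a single resource and $p_{\min}=1/(2d)$ (Theorem 9).

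**All imitation policies.** One game with $O(d)$ commodities, $O(d^2)$ paths, and latencies $ax^d$ gives this lower bound for every imitation policy started from the uniform flow (Theorem 10). The policy may be designed with the game in mind, and it need not be continuous or take small steps. In this game $\Phi_{\rm init}/\Phi^*=2^{O(d)}$. Hence no imitation policy has a convergence bound polynomial in $d$, the size of the game, and $\log(\Phi_{\rm init}/\Phi^*)$.

**Scale-free policies.** For $d\ge80$ and $\epsilon\le10^{-6}$, there is a game with $O(d\log(1/\epsilon))$ commodities and polynomials of degree $d$ in which the uniform flow has potential at most $2\Phi^*$. From this flow, every scale-free imitation policy needs $(1/\epsilon)^{\Omega(d)}$ rounds to reach $(1+\epsilon)\Phi^*$ (Theorem 11).

It is asked in [7] whether its policy, or a similar one, approximates the multi-commodity potential in polynomial time. Our results rule out imitation policies, even from the uniform flow. They do not address $\beta>0$. However, each of our games has a path with zero latency at zero load, so for $\alpha=0$ the constraint on $\beta$ in [7, Equation (1)] forces $\beta=0$. The lower bounds are exponential in the degree, and we claim no superpolynomial bound for fixed $d$.

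### 1.3 Related Work

Exponential weights with a common learning rate approaches a Wardrop equilibrium from the uniform flow without exploration [5, 12]. Those guarantees are additive and scale with absolute bounds on the latencies or their derivatives. They are therefore pseudopolynomial and consistent with our results.

Ackermann, Berenbrink, Fischer, and Hoefer [1] study replication with finitely many players, where paths can become extinct. They also prove an exponential lower bound for reaching an exactly stable state by sequential imitation. In our setting no path becomes extinct, and even a coarse approximation takes exponentially long.

The closest lower bound we know is due to Anagnostides, Panageas, Patris, and Sandholm [2], building on [11]. They show that multiplicative weights and related methods can take exponential time in two-player potential games. We use the same principle, that a long period of disadvantage forces a long recovery. The alternating stages in Section 4 also resemble theirs. Growing delays of this kind appear as well in population dynamics [8] and in gradient descent near saddle points [6].

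The objectives in [2, 6, 11] are not convex. On a convex potential, exponential weights has the guarantees just mentioned, so a lower bound has to exploit differences in latency scale. Orabona and Pál [10] showed that a scale-free form of mirror descent can have linear regret against adversarial losses. Here the losses come from one fixed convex function.

Our upper bound uses relative entropy, a standard tool for replicator dynamics [13] and mirror descent [4]. The additional work lies in controlling the nonlinear migration rule of [7].

## 2. IMITATION POLICIES

**Definition 1 (Imitation policy).** *An imitation policy is a function $\rho:\mathbb R_{\ge0}^2\to[0,1]$ that is nondecreasing in its first argument, nonincreasing in its second, and satisfies $\rho(x,y)=0$ for $x\le y$. In every round, an agent on $P\in\mathcal P_i$ samples $Q\in\mathcal P_i$ with probability $p_Q$ and moves there with probability $\rho(\ell_P,\ell_Q)$. The new shares are*
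$$p'_P=p_P\Big(1+\sum_{Q\in\mathcal P_i}p_Q\big(\rho(\ell_Q,\ell_P)-\rho(\ell_P,\ell_Q)\big)\Big).\tag{1}$$
*The policy is scale-free if $\rho(cx,cy)=\rho(x,y)$ for all $c>0$.*

Positive shares remain positive. Within a commodity, the growth factor in (1) is a nonincreasing function of $\ell_P$. We write $z_+=\max\{z,0\}$ and take $0/0=0$.

**Definition 2 (Replication).** *Replication is the policy $\rho(x,y)=\eta\,(x-y)_+/x$ with $\eta=1/(32d)$. Its update is $p'_P=p_P(1+\eta g_P)$, where*
$$g_P=\sum_{Q\in\mathcal P_i}p_Q\,h(\ell_Q,\ell_P),\qquad h(y,x)=\frac{y-x}{\max\{x,y\}}\in[-1,1].$$

The next observation turns the initial flows of our constructions into uniform flows.

**Fact 2.** *Suppose that the initial shares of each commodity are proportional to positive integers $M_P$. Replace each path $P$ by $M_P$ copies, distinguished by new resources of zero latency. Started from the uniform flow, the new game has the same latencies and potential as the original game in every round.*

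**Proof.** All copies of $P$ have the same latency, so their total share obeys (1). □

If $M_P=2^N$, then $2N$ new resources suffice, with each copy choosing one resource from each of $N$ pairs.

### 2.1 Decrease of the Potential

We need a version of [7, Lemma 4] and include its proof. For a symmetric game with demand 1, let
$$\varphi(x,y)=\frac{(x-y)^2}{\max\{x,y\}},\qquad D=\sum_{P,Q}f_Pf_Q\,\varphi(\ell_P,\ell_Q).$$

**Lemma 3.** *In a symmetric game with demand 1 and relative slope $d$, a round of replication from $f$ to $f'$ satisfies $\Phi(f)-\Phi(f')\ge\eta D/4$.*

**Proof.** Write $\ell_e=\ell_e(f_e)$ and $\Delta_e=f'_e-f_e$. Since $h$ is antisymmetric, $\sum_e\ell_e\Delta_e=-\eta D/2$.

We have $|\Delta_e|\le\eta f_e$ and $(1+\eta)^d\le2$, so Fact 1 gives $|\ell_e(f'_e)-\ell_e|\le2d\,\ell_e|\Delta_e|/f_e$. By Cauchy–Schwarz, $\Delta_e^2\le\eta^2f_e\sum_{P\ni e}f_Pg_P^2$ and $\ell_Pg_P^2\le\sum_Qf_Q\varphi(\ell_P,\ell_Q)$. Convexity now yields
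$$\Phi(f')-\Phi(f)\le\sum_e\ell_e(f'_e)\Delta_e\le-\frac{\eta D}{2}+2d\eta^2D\le-\frac{\eta D}{4}.\qquad□$$

## 3. SYMMETRIC GAMES

Consider a symmetric game with demand 1 and relative slope $d$, and fix an equilibrium $f^*$. We show that the paths used by $f^*$ gain share on average, in the logarithmic sense, while the potential is far from optimal. The following lemma controls the second-order error in this argument.

**Lemma 4.** *Let $f$ be a flow with $\bar\ell=1$, and define*
$$G=1-\sum_Pf_P^*\,\ell_P(f),\qquad U=\sum_Pf_P^*\,(1-\ell_P(f))_+^2 .$$
*Then $\Phi(f)-\Phi^*\le G\le1$ and $U\le6dG$.*

**Proof.** Write $\ell_e=\ell_e(f_e)$ and $\ell_e^*=\ell_e(f_e^*)$. Since $G=\sum_e\ell_e(f_e-f_e^*)$, the lower bound on $G$ is convexity. The upper bound is immediate.

Let $\Lambda$ be the latency of the used paths at $f^*$. Split $G=G_1+G_2$, where
$$G_1=\sum_e(\ell_e-\ell_e^*)(f_e-f_e^*),\qquad G_2=\sum_ef_e\ell_e^*-\Lambda .$$
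Each term of $G_1$ is nonnegative, and $G_2\ge0$ because $f^*$ is an equilibrium. Applying Fact 1 to each resource gives
$$\sum_ef_e\frac{(\ell_e-\ell_e^*)_+^2}{\ell_e}\le dG_1,\qquad \sum_ef_e^*\frac{(\ell_e^*-\ell_e)_+^2}{\ell_e^*}\le dG_1.\tag{2}$$

By Cauchy–Schwarz and the first of these bounds,
$$1-\Lambda=\sum_ef_e(\ell_e-\ell_e^*)+G_2\le\sqrt{dG_1}+G_2 .$$
Since $G_2\le1$, it follows that $(1-\Lambda)_+^2\le2dG$.

If $f_P^*>0$, Cauchy–Schwarz also gives $(\Lambda-\ell_P)_+^2\le\Lambda\sum_{e\in P}(\ell_e^*-\ell_e)_+^2/\ell_e^*$. By the second bound in (2), $\sum_Pf_P^*(\Lambda-\ell_P)_+^2\le\Lambda dG$.

Finally,
$$(1-\ell_P)_+\le(1-\Lambda)_++\frac{(\Lambda-\ell_P)_+}{\max\{1,\Lambda\}} .$$
Squaring and averaging gives $U\le4dG+2dG$. □

**Theorem 5.** *Consider a symmetric game with relative slope $d$ and $\Phi^*>0$, an initial flow with $p_{\min}>0$, and $0<\epsilon\le1$. Under replication, the potential never increases, and it exceeds $(1+\epsilon)\Phi^*$ in at most*
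$$\frac{128\,d(d+1)}{\epsilon}\left(\ln\frac1{p_{\min}}+48\ln\frac{\Phi_{\rm init}}{\Phi^*}\right)$$
*rounds.*

**Proof.** Monotonicity follows from Lemma 3. All path latencies are positive, because by Fact 1 a used path with latency zero would have latency zero at every load, giving $\Phi^*=0$.

Let $K(f)=\sum_Pf_P^*\ln(1/f_P)$. This quantity is nonnegative and initially at most $\ln(1/p_{\min})$. Consider one round from $f$ to $f'$. As replication is scale-free, we may choose the unit of latency so that $\bar\ell=1$. We claim that for all $y>0$,
$$\frac1\eta\sum_Pf_P^*\ln\big(1+\eta h(y,\ell_P)\big)\ \ge\ G+(1-G)(y-1)-\eta U-12\,\varphi(1,y).\tag{3}$$

*Case 1: $y<1/2$.* The left side is at least $\ln(1-\eta)/\eta\ge-2$. The right side is at most $1-12/4=-2$.

*Case 2: $y\ge1/2$.* For $x>0$, put $u=1-x/y$. Then
$$\ln(1+\eta h(y,x))\ge\eta u-\eta^2u_+^2/2 .$$
For $x\le y$, this holds because $h(y,x)=u\ge0$. For $x>y$, concavity gives $\ln(1+\eta h)\ge\eta\ln(1+h)=-\eta\ln(x/y)\ge\eta u$.

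Moreover, $u_+\le(1-x)_++(1-1/y)_+$, so $u_+^2/2\le(1-x)_+^2+\varphi(1,y)$. The left side of (3) is therefore at least $1-(1-G)/y-\eta U-\eta\varphi(1,y)$. The claim follows from
$$1-\frac{1-G}{y}=G+(1-G)(y-1)-(1-G)\frac{(y-1)^2}{y}$$
and $(y-1)^2/y\le2\varphi(1,y)$.

Now average (3) over $y=\ell_Q$ with weights $f_Q$. The term $y-1$ averages to zero. The function $\varphi(\cdot,y)$ is convex, since it is convex on either side of $y$ and has derivative zero at $y$. Hence $\sum_Qf_Q\varphi(1,\ell_Q)\le D$. Concavity of the logarithm and Lemmas 3 and 4 give
$$K(f)-K(f')=\sum_Pf_P^*\ln(1+\eta g_P)\ge\eta(G-\eta U-12D)\ge\frac{\eta G}{2}-48\big(\Phi(f)-\Phi(f')\big).$$

By Fact 1, $1/(d+1)\le\Phi(f)\le1$ in our units. If $\Phi(f)>(1+\epsilon)\Phi^*$, then $G\ge\epsilon\Phi(f)/2$, and so
$$K(f)-K(f')\ge\frac{\eta\epsilon}{4(d+1)}-48\ln\frac{\Phi(f)}{\Phi(f')}.$$
This inequality does not depend on the unit of latency. Summing it over the rounds proves the theorem. □

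For the policy of [7] with $\alpha>0$ and $\beta=0$, the same bound holds for $\Phi+\alpha$. To see this, add a resource of constant latency $\alpha$ to every path.

## 4. ASYMMETRIC GAMES

The preceding proof measures all latencies in one unit. In the next construction, two commodities take turns having the much larger latency. The commodity with the larger latency recovers a rare path at a rate of about $3\eta/4$. Meanwhile, the other loses the path it will need next at a rate of about $\eta$.

**Theorem 6.** *Let $d\ge80$ be an integer and $k=\lfloor d/40\rfloor$. There is a game with two commodities, $O(d)$ resources and paths, and polynomial latencies of degree at most $d$, together with an initial flow satisfying $\log(\Phi_{\rm init}/(p_{\min}\Phi^*))=O(d\log d)$, such that under replication*
$$\Phi(f(t))\ge\tfrac12\,1000^{k}\,\Phi^*\qquad\text{for all }t<1.2^{k}.$$
*The initial flow can be made uniform using polynomially many resources and $2^{O(d\log d)}$ paths.*

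**The game.** Let $H_j=1000^{-j}$. Since $0.7\le1000^{-1/20}$, we have $0.7^d\le H_{2k}\le H_{k+2}$.

*Level* $j\in\{1,\dots,k\}$ consists of three resources $e_{j,1},e_{j,2},e_{j,3}$ with latency $H_jx^d$ and one resource $c_j$ with constant latency $H_j$. For $m\in\{-1,0,\dots,k\}$, *class* $m$ consists of three paths, indexed by $a\in\{1,2,3\}$. Path $a$ contains

- the resource $e_{j,a}$ for every $j\le m$, and
- all four resources of each of the levels $m+2,m+4,\dots$ up to $k$.

For $m\le0$, the three paths are copies of one another. One commodity owns the odd classes and the other owns the even classes. Both have demand 1.

The paths in a class start with equal shares and keep them equal by symmetry. Let $p_m$ be the total share of class $m$. Define $x_j=p_j+p_{j+2}+\cdots$ and $y_j=p_j/p_{j-2}$. Thus $x_{-1}=x_0=1$, and $x_j=0$ for $j>k$. The latency $L_j$ of $e_{j,a}$ and the latency $\ell_m$ of class $m$ are
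$$L_j=H_j\Big(1-\tfrac23x_j+\tfrac13x_{j+1}\Big)^d,\qquad \ell_m=\sum_{j\le m}L_j+\sum_{j=m+2,m+4,\dots}(3L_j+H_j).$$
With $L_0=0$, this gives
$$\ell_j-\ell_{j-2}=L_{j-1}-2L_j-H_j.\tag{4}$$

Let $\tau$ be the power of two with $1/(2000d)<\tau\le1/(1000d)$. Call level $j$ *waiting* if $y_j\le\tau$ and *done* if $y_j\ge1/\tau$. A flow is in *stage* $n$ if all levels below $n$ are done and all levels above $n$ are waiting.

**Lemma 7.** *A round of replication that starts in stage $n<k$ has the following effects.*

1. *Levels below $n$ remain done, and levels above $n+1$ remain waiting.*
2. *The value $\ln y_n$ increases by at least $0.65\eta$, and $\ln y_{n+1}$ increases by at most $1.01\eta$.*
3. *If level $n$ is waiting, then $\ln y_n$ increases by at most $0.77\eta$, and $\ln y_{n+1}$ decreases by at least $0.98\eta$.*

**Proof.** Summing geometric series gives $x_j\ge1-2\tau$ for $j<n$, and $x_j\le2\tau$ for every waiting level $j\ge n$. In particular, the resources $e_{j,a}$ with $j<n$ have load at most $0.7$. We obtain
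$$\sum_{j<n}L_j\le H_{k+2},\qquad L_j\le1.01H_j\ \ (j\ge n),\qquad L_j\ge0.99H_j\ \ (j\ge n\text{ waiting}).$$
Thus (4) is negative for $j<n$ and positive for $j>n+1$. A cheaper class grows by at least the same factor as a more expensive one, which proves part 1.

For $j\in\{n,n+1\}$, we have $p_{j-2}+p_j=x_{j-2}-x_{j+2}\ge1-4\tau$. These two classes contribute $(p_{j-2}+p_j)\,h(\ell_{j-2},\ell_j)$ to $g_j-g_{j-2}$. The others contribute at most $8\tau$ in absolute value. Hence
$$\big|\ln y_j'-\ln y_j-\eta\,h(\ell_{j-2},\ell_j)\big|\le12\tau\eta+2\eta^2\le0.01\eta.\tag{5}$$

Write $\ell_n=L_n+R$, where $0\le R\le6H_{n+2}$. Then $3L_n+H_n\le\ell_{n-2}\le3L_n+H_n+R$. It follows that $\ell_n\le\ell_{n-2}/3$, so $h(\ell_{n-2},\ell_n)\ge2/3$. Together with (5) and $h\le1$, this proves part 2.

If level $n$ is waiting, then $\ell_n$ and $\ell_{n+1}$ are both at least $0.99H_n$. On the other hand, $\ell_{n-2}\le4.04H_n$ and $\ell_{n-1}\le6H_{n+1}$. So $h(\ell_{n-2},\ell_n)\le0.76$ and $h(\ell_{n-1},\ell_{n+1})\le-0.99$. Part 3 follows from (5). □

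**Proof of Theorem 6.** Start with $y_1=\tau^{51}$ and $y_j=\tau$ for $j\ge2$. Put $w=\ln(1/\tau)$ and $A_n=50w\cdot1.2^{n-1}$. We construct times $0=t_1<\dots<t_k$ such that $f(t_n)$ is in stage $n$ with $\ln y_n\le-w-A_n$, and the flow stays in stage $n$ until $t_{n+1}$.

Suppose $t_n$ is given, with $n<k$. By Lemma 7, the flow stays in stage $n$ while level $n$ is waiting. This period is finite and lasts at least $A_n/(0.77\eta)$ rounds. At its end,
$$\ln y_{n+1}\le-w-\frac{0.98}{0.77}A_n\le-w-1.27A_n .$$

As long as the flow stays in stage $n$, level $n$ needs at most $2w/(0.65\eta)+1$ further rounds to become done. In that many rounds, $\ln y_{n+1}$ increases by at most $3.2w\le0.07A_n$. So level $n+1$ keeps waiting, and the flow does stay in stage $n$. Let $t_{n+1}$ be the time at which level $n$ becomes done. At that time $\ln y_{n+1}\le-w-A_{n+1}$, which completes the induction.

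We conclude that $t_k\ge A_{k-1}/(0.77\eta)\ge1.2^k$. Before time $t_k$, level $k$ is waiting, so $c_k$ has load at least $1/2$ and $\Phi\ge H_k/2$.

For comparison, spread the demands evenly over classes $k-1$ and $k$. This uses no $c_j$ and puts load at most $2/3$ on every $e_{j,a}$. Therefore $\Phi^*\le0.7^d\le H_k^2$, which gives the claimed ratio.

The resources $e_{1,a}$ always have total load at least 1, so $\Phi^*\ge H_13^{-d}/(d+1)$. Also, $\Phi_{\rm init}\le1$ and $p_{\min}\ge\tau^{k+51}/6$. This bounds the logarithm in the theorem. The initial shares are proportional to powers of two, so the last statement follows from Fact 2. □

## 5. LOWER BOUNDS FOR GENERAL POLICIES

With more commodities, we no longer need to follow the dynamics through each transition. This allows us to treat arbitrary imitation policies.

### 5.1 Delays Multiply along a Chain

A *switch* is a commodity whose paths are divided into *old* and *new* ones, such that paths of the same kind have equal latency in every round. By (1), the total share $x$ of its new paths satisfies
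$$x'=x+\gamma\,x(1-x),\qquad\gamma=\rho(\ell_{\rm old},\ell_{\rm new})-\rho(\ell_{\rm new},\ell_{\rm old})\in[-1,1].\tag{6}$$

Every switch below has one old path and at most four new paths. It starts with $x=\theta:=1/(2d)$, divided evenly among the new paths. By Fact 2, $O(d)$ copies of the old path make this start uniform. We repeatedly use
$$(1-\theta)^d\ge\tfrac12,\qquad(1+\theta)^d\le2 .$$

For a sequence of switches with shares $x_1,\dots,x_k$, let $T_n$ be the first time at which $x_j>\theta$ for some $j\ge n$. Then $1\le T_1\le\dots\le T_k\le\infty$. Put $T_0=0$.

**Lemma 8.** *Suppose that for every $n$ there are $a_n,s_n\ge0$ such that $\gamma_n(t)\le a_n$ for $t<T_n$ and $\gamma_n(t)\le-s_n$ for $t<T_{n-1}$. If $a_n=0$, then $T_n=\infty$. Otherwise,*
$$T_n\ge\Big(1+\frac{s_n}{2a_n}\Big)T_{n-1}.$$

**Proof.** Suppose that $T_n$ is finite. For $j>n$, the share $x_j$ does not increase up to time $T_{j-1}\ge T_n$. So it is switch $n$ that crosses the threshold, and $x_n(T_n)>\theta=x_n(0)$.

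In each of the first $T_{n-1}$ rounds, $x_n\le1/2$, and (6) multiplies $x_n$ by at most $e^{-s_n/2}$. In each remaining round, the factor is at most $e^{a_n}$. Hence $a_n(T_n-T_{n-1})>s_nT_{n-1}/2$. □

The simplest application is to replication on parallel links.

**Theorem 9.** *Let $d\ge16$ be an integer and $k=\lfloor d/8\rfloor$. There is a game with latencies $ax^d$ and $k$ commodities, each choosing between two single resources, and an initial flow with $p_{\min}=1/(2d)$, such that replication has $\Phi(f(t))\ge2^{d/2-2}\Phi^*$ for all $t<(5/4)^{k-1}$.*

**Proof.** Resource $n\in\{0,\dots,k\}$ has latency $8^{-n}(2^nx)^d$. Switch $n\ge1$ has demand $2^{-n}$, old resource $n$, and new resource $n-1$. Resource $n\ge1$ thus has load $2^{-n}(1-x_n+x_{n+1}/2)$, where $x_{k+1}=0$. Before $T_n$, its latency is within a factor 2 of $8^{-n}$.

Before $T_{n-1}$, the new resource of switch $n$ is therefore at least twice as expensive as the old one. Lemma 8 applies with $a_n=\eta$ and $s_n=\eta/2$, and gives $T_k\ge(5/4)^{k-1}$.

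Before $T_k$, resource $k$ contributes at least $16^{-k}/(4(d+1))$ to the potential. Moving all agents to their new resources gives potential at most $2^{-d}/(d+1)$. □

### 5.2 Every Imitation Policy is Slow

Another policy might escape this example in two ways. It could react very strongly to huge latency ratios, or it could move at different speeds on different scales. We prevent the first by letting old and new paths overlap. We prevent the second by interleaving two chains, so that a speed which helps one chain hurts the other.

**Theorem 10.** *Let $d\ge16$ be an integer and $k=\lfloor d/8\rfloor$. There is a game with $k$ commodities of equal demand, $O(d^2)$ paths of length at most five, and latencies $ax^d$ with $O(d\log d)$-bit coefficients, in which every imitation policy started from the uniform flow satisfies*
$$\Phi(f(t))\ge2^{d/2}\,\Phi^*\qquad\text{for all }t<(3/2)^{k/2-1}.$$
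*In this game, $\Phi_{\rm init}/\Phi^*=2^{O(d)}$.*

**Proof.** Let $H_n=16^{-n}$. For $1\le n\le k$ and $1\le a\le4$, resource $e_{n,a}$ has latency $H_nx^d$. Switch $n$ has demand 1 and

- the old path $\{e_{n,1},e_{n,2},e_{n,3},e_{n,4}\}$, and
- the four new paths $\{e_{n-2,a},e_{n,a}\}$, where the first resource is omitted for $n\le2$.

By symmetry in $a$, the four resources $e_{n,a}$ have the common latency
$$L_n=H_n\Big(1-\tfrac34x_n+\tfrac14x_{n+2}\Big)^d,$$
where $x_{k+1}=x_{k+2}=0$.

Treat the odd switches and the even switches as two separate sequences, and define $T_n$ within the sequence containing $n$. Before $T_n$, we have $H_n/2\le L_n\le2H_n$. Put
$$\sigma_n=\rho(8H_n,H_n/2).$$
Before $T_n$, switch $n$ has $\ell_{\rm old}\le8H_n$ and $\ell_{\rm new}\ge H_n/2$, so $\gamma_n\le\sigma_n$. For $n\ge3$, before $T_{n-2}$ it has
$$\ell_{\rm new}\ge H_{n-2}/2=8H_{n-1},\qquad\ell_{\rm old}\le8H_n=H_{n-1}/2,$$
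so $\gamma_n\le-\sigma_{n-1}$.

Let $T=\max\{T_{k-1},T_k\}$. If some $\sigma_n$ is zero, Lemma 8 gives $T=\infty$. Otherwise, Lemma 8 and the inequality of arithmetic and geometric means give, for $n\ge3$,
$$T_n\ge\Big(\frac12+\frac12+\frac{\sigma_{n-1}}{2\sigma_n}\Big)T_{n-2}\ge\frac32\Big(\frac{\sigma_{n-1}}{\sigma_n}\Big)^{1/3}T_{n-2}.\tag{7}$$

To make the product of these bounds independent of the policy, we give switch 2 the initial share $\theta/3$ instead of $\theta$. This only triples its number of paths in Fact 2. Lemma 8 is unaffected, since its proof needs only $x_n(0)\le\theta$. As $x_2$ must now triple before crossing the threshold, $T_2\ge1/\sigma_2$. Multiplying (7) over $n=3,\dots,k$ and using $\sigma_n\le1$ yields
$$T^2\ge T_{k-1}T_k\ge\Big(\frac32\Big)^{k-2}\Big(\frac{\sigma_2}{\sigma_k}\Big)^{1/3}\frac1{\sigma_2}\ge\Big(\frac32\Big)^{k-2}.$$

Before time $T$, we have $x_{k-1}\le\theta$ or $x_k\le\theta$, and hence
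$$\Phi\ge\frac{4H_k(1-\theta)^{d+1}}{d+1}\ge\frac{2^{-d/2}}{d+1}.$$
If all agents are spread evenly over their new paths, every load is at most $1/2$. So $\Phi^*\le2^{-d}/(d+1)$.

Finally, $\Phi_{\rm init}\le1$. Switch 1 always places total load at least 1 on the resources $e_{1,a}$, so $\Phi^*\ge H_14^{-d}/(d+1)$. □

Theorem 10 remains true if all latencies are multiplied by a constant $C>0$, because $\rho(Cx,Cy)$ is again an imitation policy. Shifting the potential by $\alpha$, as in [7], therefore does not avoid the lower bound: choose $C$ so that $\Phi^*\ge\alpha$.

### 5.3 Scale-Free Policies are Slow Close to the Optimum

So far, the initial potential has been exponentially larger than the optimum. For scale-free policies this is unnecessary.

We add a commodity, the *pump*, whose new path crosses all the steep resources of a chain. As the pump moves, it multiplies their latencies by nearly the same factor, which does not help a scale-free policy to finish the chain. Yet the pump cannot complete its own move before the chain has finished, so it keeps a constant amount of excess potential. Its old path in turn holds back another chain, which lets us repeat the construction.

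**Theorem 11.** *Let $d\ge80$ be an integer and $0<\epsilon\le10^{-6}$. There is a game with $O(d\log(1/\epsilon))$ commodities, $O(d)$ paths per commodity, and polynomial latencies of degree at most $d$, whose uniform flow has potential at most $2\Phi^*$. Started from this flow, every scale-free imitation policy needs $(1/\epsilon)^{\Omega(d)}$ rounds to reach potential at most $(1+\epsilon)\Phi^*$.*

**Proof.** Let $k=\lfloor d/40\rfloor$, $B=\lfloor\frac16\log_{10}(1/\epsilon)\rfloor$, and $H_n=108^{-(n-1)}$. Since $(9/8)^{40}>108$, we have $H_k(9/8)^d\ge1$.

*The game.* There are $B$ blocks. Block $b$ measures flow in units of $1728^{-(b-1)}$ and latency in units of $216^{-(b-1)}$. In these units, it has the following resources:

- $e_{n,a}$ with latency $H_nx^d$, for $1\le n\le k$ and $1\le a\le4$;
- $c_n$ with constant latency $H_n$, for $1\le n\le k$;
- a *gate* with latency $4x$, and a resource $c_0$ with constant latency $1/2$.

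Switch $(b,n)$ has demand 1, the old path $\{e_{n,1},\dots,e_{n,4},c_n\}$, and the four new paths $\{e_{n-1,a},e_{n,a}\}$. Here $e_{0,a}$ denotes the gate of block $b-1$ and is omitted for $b=1$.

The pump of block $b$ is a further switch with demand $1/4$. Its old path consists of the block's gate and $c_0$. Its new path consists of all $4k$ resources $e_{n,a}$ of the block. Let $u$ be its share on the new path. With $x_{k+1}=0$, the latency of $e_{n,a}$ is
$$L_n=H_n\Big(1+\tfrac14u-\tfrac34x_n+\tfrac14x_{n+1}\Big)^d .$$

Order the switches $(b,n)$ lexicographically, leaving out the pumps, and define $T_{b,n}$ for this sequence. With $\pi=(1+u/4)^d\ge1$, we have
$$\pi H_n/2\le L_n\le2\pi H_n\qquad\text{before }T_{b,n}.\tag{8}$$

*The pumps.* The old path of a pump always has latency at most $1+4/1728+1/2<2$. We draw two conclusions.

(a) Before $T_{b,1}$, the pump's new path has latency at least $4L_1\ge2$, so $u\le\theta$. Consequently $L_1\le2$, and the old path of switch $(b,1)$ has latency at most 9.

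(b) Before $T_{b,k}$, if $u\ge1/2$, the pump's new path has latency at least $4L_k\ge2H_k(9/8)^d\ge2$. Thus $u$ can increase only from a value below $1/2$. By (6), it increases by at most $1/4$ in a round. So $u\le3/4$, and the gate has latency at least $1/4$. In the units of the next block, this is 54.

*The delay.* Before $T_{b,n}$, switch $(b,n)$ satisfies
$$\frac{\ell_{\rm old}}{\ell_{\rm new}}\le\frac{4L_n+H_n}{L_n}\le6 .$$
For $n\ge2$, before $T_{b,n-1}$ we get from (8) that
$$\frac{\ell_{\rm new}}{\ell_{\rm old}}\ge\frac{\pi H_{n-1}/2}{9\pi H_n}=6 .$$
For $n=1$ and $b\ge2$, before $T_{b-1,k}$ the same ratio is at least $54/9=6$, by (a) and (b).

Since the policy is scale-free, Lemma 8 applies with all $a_n$ and $s_n$ equal to $\rho(6,1)$. Hence
$$T_{B,k}\ge(3/2)^{kB-1}=(1/\epsilon)^{\Omega(d)}.$$

*The equilibrium.* Let $f^*$ spread every commodity, including the pumps, evenly over its new paths. Then $L_n\le H_n(3/4)^d$. We compare the old and new paths at $f^*$.

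- For $n\ge2$, a new path of switch $(b,n)$ has latency at most $109H_n(3/4)^d\le H_n$. The old path has latency at least $H_n$.
- For $n=1$, the preceding gate, if present, has latency $216\cdot4/1728=1/2$. A new path thus has latency at most $1/2+(3/4)^d\le1$. The old path has latency at least 1.
- The new path of a pump has latency at most $5(3/4)^d\le1/4$. Its old path has latency at least $1/2$.

So $f^*$ is an equilibrium. By convexity,
$$\Phi(f)-\Phi^*\ge\sum_P\ell_P(f^*)(f_P-f_P^*),$$
and each commodity contributes a nonnegative amount to the right side.

Before $T_{B,k}$, the last pump has flow at least $1/16$ on its old path, by (b). It therefore contributes at least $1/64$ in the units of block $B$. As $216\cdot1728<10^6$,
$$\Phi(f(t))-\Phi^*\ge10^{-6(B-1)}/64\qquad\text{for all }t<T_{B,k}.\tag{9}$$

*The initial potential.* Initially, the resources $e_{n,a}$ and $c_n$ have load at most 1, and the gate and $c_0$ have load at most $1/4$. Each block thus has potential at most $5\sum_nH_n+1/4+1/8<5.5$ in its own units. All blocks together have potential at most 6.

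Add one commodity of demand 1 whose only path is a private resource of constant latency 6. This changes neither the dynamics nor (9), and it ensures $6\le\Phi^*\le\Phi_{\rm init}\le12$. Before $T_{B,k}$, the relative gap is at least $10^{-6(B-1)}/768>10^{-6B}\ge\epsilon$. □

## 6. OPEN PROBLEMS

We have no matching upper bound for asymmetric games. For fixed $d$, does replication from the uniform flow converge in polynomial time? By Theorem 11, the degree of such a polynomial would have to grow with $d$.

Two commodities suffice to slow down replication, whereas our bound for all imitation policies uses $\Theta(d)$ commodities. Does it also hold with two?

Finally, an agent who samples several others can favor rare strategies [9]. Do two samples per round suffice for polynomial convergence from the uniform flow, without any exploration?
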